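# Everywhere Newton differentiable norms that are almost nowhere Bouligand differentiable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brokate and Ulbrich showed that the subdifferential of a convex function on $\ell^2$ can be a Newton derivative at a point where the function is not Bouligand differentiable. We study how large the set of such points can be. On every infinite-dimensional separable superreflexive space we construct an equivalent Gâteaux smooth norm whose subdifferential is a Newton derivative everywhere, but which is Bouligand differentiable only on a Gauss null set. In these spaces, for a nondecreasing modulus $\omega$, a continuous convex function can combine a Newton remainder $O(\|h\|\omega(\|h\|))$ with failure of Bouligand differentiability at all points outside a Gauss null set if and only if $\liminf_{t\downarrow0}\omega(t)|\ln t|>0$. On $\ell^2$, if $\omega(t)/\sqrt t$ is nonincreasing, this combination can occur on a set that is not Haar null if and only if $\omega$ violates the Dini condition.

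**AMS subject classifications.** 49J52, 46G05, 46B03, 49M15

**Key words.** convex, semismooth, Newton derivative, Bouligand derivative, Gauss null set, Dini condition

## 1. Introduction

The superlinear convergence of semismooth Newton methods for an equation $F(x)=0$ rests on an expansion
$$F(x+h)=F(x)+G(x+h)h+o(\|h\|),\tag{1.1}$$
see [12]. The Newton derivative $G$ is evaluated at the perturbed point. Bouligand differentiability instead requires
$$F(x+h)=F(x)+F'(x;h)+o(\|h\|).\tag{1.2}$$
This paper examines how far (1.1) is from implying (1.2) for a continuous convex function $f$ with $G=\partial f$.

Our first result is an equivalent norm on $\ell^2$, Gâteaux differentiable off the origin, for which (1.1) holds at every point and (1.2) holds only on a Gauss null set. Such a norm exists on every infinite-dimensional separable superreflexive space.

Our second result determines which rates in (1.1) allow this. Let $E_\omega(f)$ be the set of points where the remainder in (1.1) is $O(\|h\|\omega(\|h\|))$ and (1.2) fails. On $\ell^2$, for nondecreasing moduli with $\omega(t)/\sqrt t$ nonincreasing, there are three cases.

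| Condition on $\omega$ | Example near $0$ | The set $E_\omega(f)$ |
|---|---|---|
| $\int_0^1\omega(t)\,dt/t<\infty$ | $\lvert\ln t\rvert^{-2}$ | is always empty |
| the integral diverges and $\liminf\omega(t)\lvert\ln t\rvert=0$ | $(\lvert\ln t\rvert\ln\lvert\ln t\rvert)^{-1}$ | can contain a translate of every compact set, but is always null for some nondegenerate Gaussian measure |
| $\liminf\omega(t)\lvert\ln t\rvert>0$ | $\lvert\ln t\rvert^{-1}$ | can have a Gauss null complement |

We turn to earlier work. Brokate and Ulbrich [1, Proposition 3.7] proved for continuous convex functions that (1.2) implies (1.1), and that the converse holds if the Newton remainder is $O(\|h\|^{1+\alpha})$ with $\alpha>0$. The first row of the table is an immediate extension of their argument. Adapting a function of Klatte and Kummer [6], they also gave an example with $0\in E_\omega(f)$ for $\omega(t)=|\ln t|^{-1/2}$ [1, Example 3.11]. Their analysis of this example concerns the origin.

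In finite dimensions, (1.1) on a whole open set is a strong condition even without convexity. A mapping with a locally bounded Newton derivative there is strictly differentiable almost everywhere; see Gfrerer and Outrata [4] and the work of Norkin discussed by them. Our norm shows that this fails in Hilbert space.

Equivalent norms that are Fréchet differentiable only on an Aronszajn null set, equivalently a Gauss null set [2], were constructed by Matoušek and Matoušková [8] on $\ell^2$ and by Matoušková [9] on separable superreflexive spaces. We strengthen these theorems by imposing (1.1) at every point. The idea of placing kinks near a dense sequence and testing negligibility on finite-dimensional affine subspaces comes from that line of work. Slopes that change slowly on a logarithmic scale come from [1, 6]. The new ingredient is to move the scales at which a kink opens along a flow determined by $\omega$. This preserves convexity and gives one Newton estimate for all kinks.

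In the other direction, continuous convex functions on spaces with separable dual are Fréchet differentiable on a residual set [10] and $\Gamma$-almost everywhere [7]. Hence "almost nowhere" cannot be improved to "nowhere". Our positive result uses a Baire category argument in the spirit of [7].

Section 2 contains definitions and two facts about remainders. Section 3 presents the construction. Section 4 proves that the logarithmic rate is optimal. Section 5, an appendix, collects standard tools. All spaces are real.

## 2. Remainders and null sets

Let $f$ be convex and continuous on an open convex subset $U$ of a Banach space $X$. As in [1], put
$$r^B_x(h)=f(x+h)-f(x)-f'(x;h),\qquad r^N_x(h)=\sup_{y^*\in\partial f(x+h)}|f(x+h)-f(x)-\langle y^*,h\rangle|.$$
The function $f$ is **Bouligand differentiable** at $x$ if $r_x^B(h)=o(\|h\|)$, and $\partial f$ is a **Newton derivative** at $x$ if $r_x^N(h)=o(\|h\|)$. Both remainders are nonnegative. By [1, Lemmas 3.3 and 3.4], for small $h$,
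$$r^N_x(h)=f'(x+h;h)-f(x+h)+f(x)\le f(x+2h)-2f(x+h)+f(x).\tag{2.1}$$

**Definition 2.1.** A **modulus** is a nondecreasing function $\omega:(0,\infty)\to(0,\infty)$ with $\omega(0+)=0$. It is **regular** if $\omega(t)/\sqrt t$ is nonincreasing, and **Dini** if $\int_0^1\omega(t)\,dt/t<\infty$. We set
$$E_\omega(f)=\{x\in U:\ r^N_x(h)=O(\|h\|\omega(\|h\|))\text{ and }f\text{ is not Bouligand differentiable at }x\}.$$
The constant in the $O$-term may depend on $x$.

A regular modulus satisfies
$$\omega(ct)\le\sqrt c\,\omega(t)\quad(c\ge1),\qquad t\le\omega(t)/\omega(1)\quad(t\le1).\tag{2.2}$$
In particular, $E_\omega(f)$ is then unchanged by an equivalent renorming of $X$.

Write $Q_x(t,v)=(f(x+tv)-f(x))/t$.

**Lemma 2.2.** *If $x,x+rv\in U$ and $0<s<r$, then*
$$Q_x(r,v)-Q_x(s,v)=\int_s^r\frac{r^N_x(tv)}{t^2}\,dt.\tag{2.3}$$
*Consequently $E_\omega(f)=\emptyset$ for every Dini modulus $\omega$.*

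*Proof.* The function $Q_x(\cdot,v)$ is Lipschitz on $[s,r]$, and by (2.1) the integrand is its right derivative. If $r_x^N(h)\le M\|h\|\omega(\|h\|)$ for $\|h\|\le r$, letting $s\downarrow0$ gives $r^B_x(rv)\le Mr\int_0^r\omega(t)\,dt/t$ for all unit vectors $v$. ∎

**Lemma 2.3.** *Let $f=\sum_mc_mf_m$, where $c_m>0$, $\sum_m c_m<\infty$, and the $f_m$ are seminorms with a common Lipschitz constant. Then each remainder of $f$ is the corresponding weighted sum of remainders of the $f_m$. Moreover:*

*(i) If all $f_m$ are Gâteaux differentiable at $x$, so is $f$.*

*(ii) If all $\partial f_m$ are Newton derivatives at $x$, so is $\partial f$.*

*(iii) If some $f_m$ is not Bouligand differentiable at $x$, neither is $f$.*

*Proof.* Dominated convergence gives $f'(x;h)=\sum_mc_mf_m'(x;h)$. This proves (i) and, by (2.1), the first assertion. The remainders of $f_m$ lie in $[0,2L\|h\|]$, where $L$ is the Lipschitz constant. Hence (ii) follows by dominated convergence and (iii) by nonnegativity. ∎

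Let $X$ be separable. A Gaussian measure on $X$, not necessarily centered, is **nondegenerate** if every nonzero $x^*\in X^*$ has positive variance. A set is **Gauss null** if it lies in a Borel set that is null for all such measures. It is **Haar null** if it lies in a Borel set all of whose translates are null for one Borel probability measure. Borel probability measures on $X$ are tight, so a set containing a translate of every compact set is not Haar null.

## 3. Construction of the norms

We fix the following data:

- a regular modulus $\omega$ that is not Dini;
- a Banach space $X$ and an injective operator $S\in\mathcal L(X,H)$ with $\|S\|\le1$, where $H=\ell^2$ has norm $|\cdot|$;
- functionals $g_n\in X^*$ with $\|g_n\|=1$ and $g_n(x)\to0$ for all $x\in X$;
- a dense sequence $(y_n)$ in the unit sphere of $H$.

Let $P_n$ be the orthogonal projection of $H$ onto $y_n^\perp$.

**The thresholds.** The function $W(t)=\int_1^t\omega(s)\,ds/s$ is a $C^1$ diffeomorphism of $(0,\infty)$ onto $\mathbb R$. For $b,s>0$ and $\lambda\in[0,1]$ let
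$$T_\lambda(b)=W^{-1}(W(b)-\lambda),\qquad V(s)=\frac{s}{\omega(s)}.$$
Then $0<T_\lambda(b)\le b$ and $\partial_\lambda T_\lambda(b)=-V(T_\lambda(b))$. By regularity, $V$ is locally Lipschitz, $0\le V'(s)\le V(s)/s$ a.e., and $V(s)^2/s$ is nondecreasing. Abbreviating $T=T_\lambda(b)$, we obtain
$$T_\lambda'(b)=\frac{V(T)}{V(b)}\in(0,1],\qquad |T_\lambda''(b)|=\frac{V(T)\,|V'(T)-V'(b)|}{V(b)^2}\le\frac1b\quad\text{a.e.}\tag{3.1}$$
The last inequality holds because both $V(T)V'(T)$ and $V(T)V'(b)$ lie in $[0,V(b)^2/b]$.

For $w\in H\setminus\{0\}$ define
$$b_n(w)=\frac{|P_nw|^2}{|w|^2}+\frac1n\in\Big[\frac1n,2\Big],\qquad q_{n,\lambda}(w)=|w|\,T_\lambda(b_n(w)),$$
and let $q_{n,\lambda}(0)=0$. These functions are even, positively homogeneous and $C^1$ off the origin.

**Lemma 3.1.** *Let $q=q_{n,\lambda}$. Then $8|\cdot|-q$ is convex, and for $w\ne0$ and $k\in H$,*
$$|\nabla q(w)|\le\min\{3,\,4\sqrt{b_n(w)}\},\qquad |q(w+k)-q(w)-\langle\nabla q(w),k\rangle|\le\frac{4|k|^2}{|w|}.\tag{3.2}$$

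*Proof.* Let $\theta(v)=T_\lambda(|P_nv|^2+1/n)$. Along a line of unit speed, $b=|P_nv|^2+1/n$ satisfies $\dot b^2\le4b$ and $0\le\ddot b\le2$. By (3.1), the derivative of $\theta$ along the line is $6$-Lipschitz. Therefore
$$|\theta(v)-\theta(u)-\langle\nabla\theta(u),v-u\rangle|\le3|v-u|^2.$$

Let $|u|=1$. Both $\theta(u)$ and $\langle\nabla\theta(u),u\rangle$ lie in $[0,2]$, so $a=\theta(u)-\langle\nabla\theta(u),u\rangle$ satisfies $|a|\le2$. From $q(v)=|v|\theta(v/|v|)$ we get $\nabla q(u)=\nabla\theta(u)+au$. The component of this vector along $u$ is $\theta(u)\in[0,b_n(u)]$, and its orthogonal component has length at most $2|P_nu|$. By homogeneity, this proves the first estimate in (3.2).

For $|v|=1$ we have $|v-u|^2=2(1-\langle u,v\rangle)$ and
$$q(v)-\langle\nabla q(u),v\rangle=\theta(v)-\theta(u)-\langle\nabla\theta(u),v-u\rangle+a(1-\langle u,v\rangle).$$
By homogeneity it follows that
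$$|q(v)-\langle\nabla q(u),v\rangle|\le8(|v|-\langle u,v\rangle)\qquad\text{for all }v\in H.\tag{3.3}$$
Thus $8|v|-q(v)\ge\langle8u-\nabla q(u),v\rangle$, with equality on the ray through $u$. So $8|\cdot|-q$ is a supremum of linear functionals.

Finally, take $u=w/|w|$ and $v=w+k$ in (3.3). Since $\langle\nabla q(w),w\rangle=q(w)$ and $|w+k|-\langle u,w+k\rangle\le|k|^2/(2|w|)$, the second estimate in (3.2) follows. ∎

**The seminorms.** Define
$$\varphi_n(x)=\int_0^1\big(|g_n(x)|-q_{n,\lambda}(Sx)\big)_+\,d\lambda.$$
Each $\varphi_n$ is even, positively homogeneous and $4$-Lipschitz, and $0\le\varphi_n\le|g_n|$. By Lemma 3.1, the function
$$\varphi_n(x)+8|Sx|=\int_0^1\max\big\{8|Sx|,\ |g_n(x)|+8|Sx|-q_{n,\lambda}(Sx)\big\}\,d\lambda$$
is convex. Using the smooth norm $\|\cdot\|_\circ$ on $c_0$ from Lemma 5.1, put
$$\Gamma_m(x)=\|(\varphi_n(x))_{n\ge m}\|_\circ,\qquad p_m(x)=\Gamma_m(x)+16|Sx|.$$
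On nonnegative sequences, $\|\cdot\|_\circ$ is a supremum of functionals $(c_n)$ with $c_n\ge0$ and $\sum c_n\le2$. Hence $p_m$ is a supremum of the convex functions
$$\sum_{n\ge m}c_n\big(\varphi_n+8|S\cdot|\big)+\Big(16-8\sum_{n\ge m}c_n\Big)|S\cdot|.$$
It is therefore a seminorm, and $p_m\le18\|\cdot\|$. The zero set of $\Gamma_m$ is the closed cone
$$K_m=\{x:\ |g_n(x)|\le q_{n,1}(Sx)\text{ for all }n\ge m\}.\tag{3.4}$$
These cones increase with $m$. Let $K=\bigcup_mK_m$.

**Differentiability of the seminorms.** Fix $x\neq0$. Write $\sigma=|Sx|>0$, $b_n=b_n(Sx)$ and
$$d^\pm_{n,\lambda}=q_{n,\lambda}(Sx)\mp g_n(x),\qquad e^\pm_{n,\lambda}(h)=\pm g_n(h)-\langle\nabla q_{n,\lambda}(Sx),Sh\rangle.$$
For $q\ge0$ we have $(|t|-q)_+=(t-q)_++(-t-q)_+$. Hence (3.2) gives
$$\Big|\varphi_n(x+h)-\sum_\pm\int_0^1\big(e^\pm_{n,\lambda}(h)-d^\pm_{n,\lambda}\big)_+\,d\lambda\Big|\le\frac{8\|h\|^2}{\sigma}.\tag{3.5}$$
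We also have
$$|e^\pm_{n,\lambda}(h)|\le\min\{4\|h\|,\ |g_n(h)|+4\sqrt{b_n}\,\|h\|\},\qquad-\partial_\lambda d^\pm_{n,\lambda}\ge\sigma V(T_1(b_n))>0.\tag{3.6}$$

**Lemma 3.2.** *If $x\notin K_m$, then $p_m$ is Fréchet differentiable at $x$, and its Newton remainder at $x$ is $O(\|h\|^2)$.*

*Proof.* For real $e,d$, the quantity $(e-d)_+-(-d)_+-e\mathbf 1_{\{d<0\}}$ has absolute value at most $|e|$ and vanishes if $|d|>|e|$. For fixed $n$, the set of $\lambda$ with $|d^\pm_{n,\lambda}|\le4\|h\|$ has measure $O(\|h\|)$ by (3.6). So (3.5) yields
$$\varphi_n(x+h)=\varphi_n(x)+L_nh+O(\|h\|^2)$$
with some $L_n\in X^*$.

The map $(\varphi_n)_{n\ge m}:X\to c_0$ is Lipschitz and does not vanish at $x$. By Lemma 5.1, near $x$ the function $\Gamma_m$ is a $C^2$ function of finitely many $\varphi_n$. Hence $p_m$ also has a linear expansion at $x$ with error $O(\|h\|^2)$. Now apply (2.1). ∎

**Lemma 3.3.** *Let $x\in K_m\setminus\{0\}$. Then:*

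*(i) The Newton remainder of $p_m$ at $x$ is at most $64\|h\|\,\omega(8\|h\|/\sigma)+128\|h\|^2/\sigma$.*

*(ii) $p_m$ is Gâteaux differentiable at $x$.*

*(iii) $p_m$ is not Bouligand differentiable at $x$.*

*Proof.* Throughout, $n\ge m$, so that $d^\pm_{n,\lambda}\ge0$ by (3.4).

(i) If $d\ge0$ and $|e|\le4\|h\|$, then
$$(2e-d)_+-2(e-d)_+\le d\,\mathbf 1_{\{d<8\|h\|\}}.\tag{3.7}$$
Fix $n$ and a sign, and put $\tau=\pm g_n(x)/\sigma$ and $\varepsilon=8\|h\|/\sigma$. Substitute $s=T_\lambda(b_n)$. Then $|d\lambda|=\omega(s)\,ds/s$ and $d^\pm_{n,\lambda}=\sigma(s-\tau)$.

By (3.4) we have $s\ge|\tau|$, so $(s-\tau)/2\le s$. Since $\omega(s)/s$ is nonincreasing,
$$(s-\tau)\frac{\omega(s)}s\le2\,\omega\Big(\frac{s-\tau}2\Big)\le2\omega(\varepsilon)\qquad\text{if }0<s-\tau<\varepsilon.$$
Consequently
$$\int_0^1d^\pm_{n,\lambda}\mathbf 1_{\{d^\pm_{n,\lambda}<8\|h\|\}}\,d\lambda\le2\sigma\varepsilon\,\omega(\varepsilon)=16\|h\|\omega(\varepsilon).$$
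Together with (3.5) and (3.7), this gives the following bound, independent of $n$:
$$\varphi_n(x+2h)-2\varphi_n(x+h)\le R:=32\|h\|\omega(\varepsilon)+48\|h\|^2/\sigma.$$
The positive parts of the left sides form an element of $c_0$. Monotonicity of $\|\cdot\|_\circ$ and the triangle inequality imply $\Gamma_m(x+2h)\le2\Gamma_m(x+h)+2R$. Moreover, $\Gamma_m(x)=0$ and
$$|S(x+2h)|-2|S(x+h)|+|Sx|\le2\|h\|^2/\sigma.$$
Assertion (i) now follows from (2.1).

(ii) Let $\|v\|=1$, $t>0$ and $0<\delta<1$. If $b_n<\delta$, then $n>1/\delta$, and (3.5), (3.6) give
$$\frac{\varphi_n(x+tv)}t\le2\sup_{j>1/\delta}|g_j(v)|+8\sqrt\delta+\frac{8t}\sigma.$$
If $b_n\ge\delta$, the set of $\lambda$ with $d^\pm_{n,\lambda}<4t$ has measure at most $4t/(\sigma V(T_1(\delta)))$. Hence
$$\frac{\varphi_n(x+tv)}t\le\frac{32t}{\sigma V(T_1(\delta))}+\frac{8t}\sigma.$$
Take the supremum over $n\ge m$, let $t\downarrow0$, and then let $\delta\downarrow0$. We obtain $\Gamma_m'(x;v)=0$ for all $v$, which proves (ii).

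(iii) Since $\Gamma_m'(x;\cdot)=0$, the Bouligand remainder of $p_m$ at $x$ is at least $\Gamma_m(x+h)$. Choose $n_k\to\infty$ with $y_{n_k}\to Sx/\sigma$, and unit vectors $v_k$ with $g_{n_k}(v_k)\ge1/2$. Then $P_{n_k}Sx\to0$. As $q_{n,\lambda}(w)\le|P_nw|^2/|w|+|w|/n$, for $0<t<\sigma/2$ we get
$$\limsup_{k\to\infty}\ \sup_\lambda q_{n_k,\lambda}(S(x+tv_k))\le2t^2/\sigma.$$
Since $g_{n_k}(x)\to0$,
$$\sup_{\|v\|=1}\Gamma_m(x+tv)\ge\liminf_{k\to\infty}\varphi_{n_k}(x+tv_k)\ge\frac t2-\frac{2t^2}\sigma.$$
This is not $o(t)$. ∎

**Proposition 3.4.** *The function $p=\sum_{m\ge1}2^{-m}p_m$ is a norm with $16|Sx|\le p(x)\le18\|x\|$. It is Gâteaux differentiable off the origin, $\partial p$ is a Newton derivative at every point of $X$, and*
$$K\setminus\{0\}\subset E_\omega(p).$$

*Proof.* At the origin the Newton remainder vanishes by homogeneity. At all other points, the Gâteaux and Newton properties follow from Lemmas 2.3, 3.2 and 3.3.

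Let $x\in K\setminus\{0\}$. Then $p$ is not Bouligand differentiable at $x$, by Lemmas 3.3(iii) and 2.3(iii). The finitely many $m$ with $x\notin K_m$ contribute $O(\|h\|^2)$ to the Newton remainder. All other $m$ obey the bound in Lemma 3.3(i), which does not depend on $m$. By (2.2), the sum is $O(\|h\|\omega(\|h\|))$. ∎

**Failure almost everywhere.** It remains to choose the data so that $K$ is large. Let
$$\omega_0(t)=\frac1{\max\{2,\ln(1/t)\}}.$$
This modulus is regular and not Dini.

**Theorem 3.5.** *Let $X$ be an infinite-dimensional separable superreflexive Banach space. There are an equivalent norm $N$, a Borel set $Z\subset X$ and an integer $d$, with $d=6$ for $X=\ell^2$, such that:*

*(i) $N$ is Gâteaux differentiable off the origin, and $\partial N$ is a Newton derivative of $N$ at every point of $X$.*

*(ii) At every $x\notin Z$, the norm $N$ is not Bouligand differentiable and*
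$$r^N_x(h)=O\big(\|h\|/|\ln\|h\||\big).$$

*(iii) $Z$ is Lebesgue null in every affine subspace of finite dimension at least $d$. In particular, $Z$ is Gauss null.*

*Proof.* Equip $X$ with the norm of Proposition 5.2(i). Choose $g_n$ and $\nu$ as in Proposition 5.2(ii), so that $(g_n(x))\in\ell^\nu$ for all $x$. For $X=\ell^2$, take the usual norm, the coordinate functionals and $\nu=2$. An injective $S$ exists by separability.

Let $d$ be the least integer greater than $2\nu+1$. Choose $A$ so large that $\kappa=e^{1/A}$ satisfies
$$\frac{d-1}{2\kappa}\ge\nu.\tag{3.8}$$
Carry out the construction with $\omega=A\omega_0$, and put
$$N=\|\cdot\|+p,\qquad Z=\{0\}\cup(X\setminus K).$$
The norm $\|\cdot\|$ is smooth off the origin. By (2.1) and Proposition 5.2(i), its Newton remainder is $O(\|h\|^{1+\alpha})$ at each point. Thus (i) and (ii) follow from Proposition 3.4 and Lemma 2.3.

For (iii), direct integration gives $T_1(b)=b^\kappa$ for $b\le e^{-2}$. Hence $T_1(b)\ge cb^\kappa$ on $(0,2]$ for some $c>0$.

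Let $Y\subset X$ be a linear subspace of finite dimension $k\ge d$. Equip it with the Euclidean norm $|S\cdot|$, and let $\Sigma$ be its unit sphere. Expansion in a basis of $Y$ shows that the numbers $a_n=\max_\Sigma|g_n|$ form a sequence in $\ell^\nu$. Consider
$$\Sigma_n=\{x\in\Sigma:\ |g_n(x)|>q_{n,1}(Sx)\}.$$
For $x\in\Sigma_n$ we have $c|P_nSx|^{2\kappa}\le a_n$, and therefore
$$\min_\pm|Sx\pm y_n|\le\sqrt2\,|P_nSx|\le\sqrt2\,(a_n/c)^{1/(2\kappa)}.$$
So $\Sigma_n$ is covered by two sets of diameter $O(a_n^{1/(2\kappa)})$. Its surface measure is $O(a_n^{(k-1)/(2\kappa)})$, which is summable by (3.8). Every point of $Z\cap\Sigma$ lies in infinitely many $\Sigma_n$, so $Z\cap\Sigma$ is null by the Borel–Cantelli lemma. As $Z$ is a cone, $Z\cap Y$ is Lebesgue null in $Y$.

An affine subspace $M$ that misses the origin is a hyperplane in its linear span $Y$. Since $Z\cap Y$ is a null cone, Fubini's theorem shows that $Z\cap M$ is null in $M$. The last assertion follows from Lemma 5.3. ∎

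**Remark 3.6.** Let $L$ be a Lipschitz constant of $N$, let $0<\|u\|\le1/(2L)$, and put $F(x)=x+N(x)u$. This is a bijection of $X$. The operators $I+\langle x^*,\cdot\rangle u$ with $x^*\in\partial N(x)$ form a Newton derivative of $F$, and their inverses have norm at most $2$. So the semismooth Newton method for $F(x)=y$ converges locally superlinearly for every $y$, although $F$ is Bouligand differentiable only on a Gauss null set.

**Arbitrary regular moduli that are not Dini.** For these moduli, $K$ can still be made large in the sense of Haar null sets.

**Theorem 3.7.** *Let $\omega$ be a regular modulus that is not Dini. There is an equivalent norm $N$ on $\ell^2$, Gâteaux differentiable off the origin, such that $\partial N$ is a Newton derivative at every point and $E_\omega(N)$ contains a translate of every compact set.*

*Proof.* Take $X=H$, $S=I$ and $g_n(x)=x_{2n}$. Choose the dense sequence $(y_n)$, with repetitions if necessary, so that $y_n$ is supported in the first $n$ coordinates. Let $N=p$. By Proposition 3.4, it suffices to translate a given nonempty compact set $C$ into $K\setminus\{0\}$.

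Let $R_n$ be the projection onto the coordinates with index greater than $n$. The sequences
$$\varepsilon_n=\frac1n+\max_{c\in C}|R_nc|,\qquad\eta_n=T_1^{-1}(\varepsilon_n),\qquad a_n=\varepsilon_n+\eta_n^{1/4}$$
decrease to zero. Define $z\in\ell^2$ by
$$z_1=1+\max_{c\in C}|c|,\qquad z_{2k}=0,\qquad z_{2k+1}=(a_k^2-a_{k+1}^2)^{1/2}\qquad(k\ge1).$$
Then $|R_nz|\ge a_n$. For $x\in z+C$ we have $|x|\ge1$ and $|P_nx|\ge|R_nx|\ge\eta_n^{1/4}$. For large $n$ this gives $b_n(x)\ge\eta_n^{1/2}/|x|^2\ge\eta_n$, and hence
$$q_{n,1}(x)\ge T_1(\eta_n)=\varepsilon_n\ge|x_{2n}|.$$
Thus $x\in K\setminus\{0\}$. ∎

## 4. Optimality of the logarithmic rate

We now show that a better Newton remainder forces Fréchet differentiability almost everywhere for suitable measures. By (2.3), a kink that is visible at scale $r$ then remains visible at scale $r^k$ with $k$ large. On a line, few points are that close to a kink, and a small translation avoids most of them.

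**A translation lemma.** Let $f:X\to\mathbb R$ be convex and $L$-Lipschitz, and put
$$D_x(t,v)=Q_x(t,v)+Q_x(t,-v).$$
This quantity is nonnegative, nondecreasing in $t$, and $(4L/t)$-Lipschitz in $x$. The function $f$ is Fréchet differentiable at $x$ if and only if $\sup_{\|v\|=1}D_x(t,v)\to0$ as $t\downarrow0$; see [10].

For $\|v\|=1$, the function $\psi(t)=Q_{x+tv}(s,v)$ takes values in $[-L,L]$, and $D_{x+tv}(s,v)=\psi(t)-\psi(t-s)$. Hence
$$\int_{\mathbb R}D_{x+tv}(s,v)\,dt\le2Ls.\tag{4.1}$$

**Lemma 4.1.** *Let $f$ be as above, and let $\mu$ be a finite Borel measure concentrated on a compact set $C\subset X$. Let $0<s_j<r_j\to0$. Assume that, for large $j$, the set $C$ is covered by $n_j$ sets of diameter at most $r_j^2$, where*
$$n_js_j/r_j^2\to0.\tag{4.2}$$
*Let $B$ be the set of points $x$ at which $f$ is not Fréchet differentiable and*
$$\delta_j(x):=\sup_{\|v\|=1}\big(Q_x(r_j,v)-Q_x(s_j,v)\big)\to0.$$
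*Then $\mu(B-z)=0$ for all $z$ in a residual subset of $X$.*

*Proof.* The set $B$ is covered by the countably many closed sets
$$F=\Big\{x:\ \sup_{\|v\|=1}D_x(t,v)\ge4c\text{ for all }t>0,\quad\delta_j(x)\le c/2\text{ for all }j\ge J\Big\},$$
where $c>0$ is rational and $J\in\mathbb N$. Fix one of them. By Fatou's lemma, $z\mapsto\mu(F-z)$ is upper semicontinuous. It therefore suffices to show that the open set $\{z:\mu(F-z)<\varepsilon\}$ is dense for each $\varepsilon>0$.

Fix $z$ and a large $j\ge J$ with $12Lr_j\le c$. Write $r,s,n$ for $r_j,s_j,n_j$, and let $C_1,\dots,C_n$ be the covering. If some point of $F$ has distance at most $r^2$ from $z+C_i$, choose such a point $x_i$ and a unit vector $v_i$ with $D_{x_i}(r,v_i)\ge3c$. Otherwise let $v_i$ be any unit vector. Put
$$\zeta=\sum_{i=1}^nt_iv_i,$$
where the $t_i$ are independent and uniformly distributed on $[0,r^2/n]$. Then $\|\zeta\|\le r^2$.

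Let $x\in C_i$, and suppose that $y=x+z+\zeta\in F$. Then $x_i$ is defined and $\|y-x_i\|\le3r^2$. It follows that
$$D_y(s,v_i)\ge D_y(r,v_i)-2\delta_j(y)\ge3c-12Lr-c\ge c.$$
With the other variables fixed, (4.1) shows that this happens for a set of values $t_i$ of measure at most $2Ls/c$. So for each $x\in C$, the event $x+z+\zeta\in F$ has probability at most $2Lns/(cr^2)$. By Fubini's theorem, some value of $\zeta$ satisfies
$$\mu(F-z-\zeta)\le\frac{2L\mu(C)}c\cdot\frac{n_js_j}{r_j^2}.$$
Since $\|\zeta\|\le r_j^2\to0$, density follows from (4.2). ∎

**The threshold.** The next theorem requires no geometric assumption on the space.

**Theorem 4.2.** *Let $X$ be a separable Banach space, and let $f$ be convex and continuous on an open convex set $U\subset X$.*

*(i) Let $Y\subset X$ be a finite-dimensional subspace. For all $z$ in a residual set, $f$ is Fréchet differentiable at Lebesgue almost every $x\in(z+Y)\cap U$ at which*
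$$r_x^N(h)=o\big(\|h\|/|\ln\|h\||\big).$$

*(ii) Let $\omega$ be a modulus with $\liminf_{t\downarrow0}\omega(t)|\ln t|=0$. There is a nondegenerate Gaussian measure $\gamma$, depending only on $X$ and $\omega$, with the following property. For all $z$ in a residual set, $f$ is Fréchet differentiable at $\gamma(\cdot-z)$-almost every $x\in U$ at which*
$$r_x^N(h)=O(\|h\|\omega(\|h\|)).$$

*Proof.* The set $U$ is covered by countably many open balls, on each of which $f$ agrees with a Lipschitz convex function on $X$. We may therefore assume that $U=X$ and that $f$ is Lipschitz.

(i) Let $k=\dim Y$, and let $\mu$ be Lebesgue measure on a closed ball $C$ of $Y$. Take $r_j=2^{-j}$ and $s_j=r_j^{2k+3}$. We can choose $n_j=O(r_j^{-2k})$, so (4.2) holds. At a point with the stated remainder, (2.3) gives
$$\delta_j(x)\le o(1)\int_{s_j}^{r_j}\frac{dt}{t|\ln t|}=o(1)\ln(2k+3)\to0.$$
Apply Lemma 4.1 to a sequence of balls exhausting $Y$.

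(ii) Choose a decreasing sequence $r_j\le2^{-j}$ with $j\,\omega(r_j)|\ln r_j|\to0$. Let $(u_i)$ be dense in the unit sphere of $X$, and let $\xi_i$ be independent standard normal variables. Define $\gamma$ as the law of
$$\sum_{i\ge1}2^{-i}r_i^3\,\frac{\xi_i}i\,u_i.$$
This is a nondegenerate Gaussian measure. Since $\sup_i|\xi_i|/i<\infty$ almost surely, it is concentrated on the union of the compact sets
$$C_R=\Big\{\sum_i2^{-i}r_i^3t_iu_i:\ |t_i|\le R\text{ for all }i\Big\},\qquad R\in\mathbb N.$$

Divide the range of each of $t_1,\dots,t_j$ into $\lceil r_j^{-3}\rceil$ equal intervals. This covers $C_R$ by $n_j\le r_j^{-4j}$ sets of diameter at most $2Rr_j^3$, which is at most $r_j^2$ for large $j$. Thus (4.2) holds with $s_j=r_j^{4j+3}$. At a point with the stated remainder, (2.3) gives
$$\delta_j(x)=O\big(\omega(r_j)\ln(r_j/s_j)\big)=O\big(j\,\omega(r_j)|\ln r_j|\big)\to0.$$
Apply Lemma 4.1 to the restriction of $\gamma$ to each $C_R$. ∎

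**Corollary 4.3.** *Let $X$ be an infinite-dimensional separable superreflexive space, and let $\omega$ be a modulus. The following are equivalent:*

*(i) $\liminf_{t\downarrow0}\omega(t)|\ln t|>0$.*

*(ii) $X\setminus E_\omega(f)$ is Gauss null for some continuous convex $f:X\to\mathbb R$.*

*(iii) Assertion (ii) holds for an equivalent norm that is Gâteaux differentiable off the origin and whose subdifferential is a Newton derivative at every point.*

*Proof.* If (i) holds, then $E_{\omega_0}(f)\subset E_\omega(f)$ for every $f$, so Theorem 3.5 gives (iii). Clearly (iii) implies (ii). If (i) fails, Theorem 4.2(ii) shows that every $E_\omega(f)$ is null for some nondegenerate Gaussian measure. This excludes (ii). ∎

**Remark 4.4.** By Theorem 4.2(i), the $O$ in Theorem 3.5(ii) cannot be replaced by $o$, whatever the value of $d$. Corollary 4.3 asks only for a Gauss null exceptional set, but it concerns a modulus common to all points. We do not decide the mixed case, in which the exceptional set is merely Gauss null and the rate in $o(\|h\|/|\ln\|h\||)$ may depend on the point.

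## 5. Appendix: auxiliary results

The first lemma is the classical construction of a smooth norm on $c_0$, which goes back to Kuiper; see [3].

**Lemma 5.1.** *There is a norm $\|\cdot\|_\circ$ on $c_0$ with $\|a\|_\infty\le\|a\|_\circ\le2\|a\|_\infty$ that depends only on $(|a_n|)$ and is nondecreasing in each $|a_n|$. Near every $a\ne0$ it is a $C^2$ function of finitely many coordinates.*

*Proof.* Let $M(t)=((2|t|-1)_+)^3$ and
$$\|a\|_\circ=\inf\Big\{s>0:\sum_nM(a_n/s)\le1\Big\}.$$
The function $M$ is even, convex and $C^2$, vanishes on $[-1/2,1/2]$, and has $M(1)=1$. This gives the norm property, the bounds and the monotonicity. For $a\neq0$, the number $s=\|a\|_\circ$ solves $\sum_nM(a_n/s)=1$. Near $(a,s)$ only a fixed finite set of terms can be nonzero, and the derivative with respect to $s$ is negative. The implicit function theorem completes the proof. ∎

**Proposition 5.2.** *Let $X$ be an infinite-dimensional superreflexive Banach space.*

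*(i) There are an equivalent norm and constants $C,\alpha>0$ such that*
$$\|x+h\|+\|x-h\|-2\|x\|\le C\|h\|^{1+\alpha}\|x\|^{-\alpha}\qquad(x\ne0,\ h\in X).$$

*(ii) There are $\nu\in(1,\infty)$ and unit vectors $g_n\in X^*$ with $\sum_n|g_n(x)|^\nu<\infty$ for all $x\in X$.*

*Proof.* Part (i) is Pisier's renorming theorem [11]. For (ii), take a normalized basic sequence $(g_n)$ in the superreflexive space $X^*$. By James [5], it satisfies $\|\sum a_ng_n\|\le C\|(a_n)\|_{\ell^\rho}$ for some $\rho\in(1,\infty)$. Let $\nu$ be the conjugate exponent. ∎

**Lemma 5.3.** *Let $X$ be an infinite-dimensional separable Banach space and $d\in\mathbb N$. A Borel set that is Lebesgue null in every $d$-dimensional affine subspace is Gauss null.*

*Proof.* Let $\eta$ be a nondegenerate Gaussian vector with mean $a$. Choose $x_1^*,\dots,x_d^*\in X^*$ orthonormal with respect to its covariance. Put $\xi_i=x_i^*(\eta-a)$ and $v_i=\mathbb E[\xi_i(\eta-a)]$. Since $x_j^*(v_i)=\delta_{ij}$, the $v_i$ are linearly independent. The vector $\eta-\sum_i\xi_iv_i$ is jointly Gaussian with $(\xi_1,\dots,\xi_d)$ and uncorrelated with it, hence independent of it. Conditioning on this vector proves the claim. ∎
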